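# The Price of Reward-Free Policy Evaluation and Grothendieck's Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much harder it is, on a given MDP, to evaluate policies on all rewards than on the hardest reward announced in advance. We measure difficulty by the characteristic time of Russo & Pacchiano (2025), and call the high-accuracy limit of this ratio the *price* of reward-free evaluation. For one initial state, the supremum of the price is exactly $K_G^2$, where $K_G$ is the real Grothendieck constant. In particular, the price is below $3.18$ for any number of states, actions and policies, and any discount factor. For $m$ initial states, the supremum lies between $\frac{\pi^2}{4}m$ and $\frac{\pi^2}{4}(m+\frac13)$. When all $S$ states are evaluated, it is of order $\min\{S,(1-\gamma)^{-2}\}$. The upper bounds hold at every accuracy, up to an explicit lower-order term. To obtain the exact constant, we prove that Grothendieck's inequality does not improve when the vectors on one side are required to be sign-valued random variables.

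## 1. Introduction

Data for policy evaluation are often collected before the reward is fixed. Russo & Pacchiano (2025) formalize this problem by giving each target policy a set of rewards. They derive an instance-dependent characteristic time, which lower bounds the number of samples per unit of $\log(1/\delta)$. Their framework contains two extreme cases: one known reward per policy, and the reward-free set $[0,1]^S$.

We compare these extremes *on the same MDP*. A reward-free learner chooses its exploration policy and then faces the worst reward. A reward-aware learner sees the reward first and tailors its exploration to it. What is this change in the order of play worth?

One might expect a factor of order $S$. Different rewards can call for samples at different states, and a single exploration policy must divide its time among them. For the canonical basis of rewards, this loss does occur. For the whole cube it does not: the cube contains one reward that poses all these difficulties at once, up to a universal constant.

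| Values required at | Supremum of the price |
|---|---|
| one initial state | exactly $K_G^2\in(2.93,\,3.18)$ |
| $m$ initial states | between $\frac{\pi^2}{4}m$ and $\frac{\pi^2}{4}(m+\frac13)$ |
| all $S$ states, discount $\gamma$ | $\Theta(\min\{S,(1-\gamma)^{-2}\})$ |

The upper bounds allow any number of policies and respect the navigation constraints of online exploration. The lower bounds need only one policy. Thus the worst-case price depends on the number of initial states, but not on the number of policies.

The proofs have three ingredients. We expand the characteristic time with a remainder free of dimensional constants. We then construct the hard reward by rounding a dual solution of the reward-free problem. Lastly, we show that the loss in this rounding is unavoidable, using Boolean functions evaluated at sparse Gaussian inputs.

## 2. Related Work

Reward-free exploration has mostly been studied for policy optimization, through minimax rates (Jin et al., 2020; Ménard et al., 2021). Li et al. (2023), Ridel & Cohen (2026) and Chen & Zhang (2026) sharpen these rates and treat finite families of rewards. Such results compare two worst cases over a class of MDPs, and do not bound the ratio on an individual MDP.

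For evaluation, Hanna et al. (2017), Mukherjee et al. (2022) and Jain et al. (2024) design variance-reducing behavior policies for given rewards. Dragazis et al. (2026) share one design among several policies in linear bandits. The local variance used below is the usual efficiency bound; see Khamaru et al. (2021). Closest to us are Russo & Pacchiano (2025), who build on Al Marjani et al. (2021) and Russo & Vannella (2024). They compute a relaxation of the reward-free characteristic time in closed form. We show in Section 4.4 that this relaxation does not capture the price. We know of no earlier constant-factor comparison of the characteristic times themselves.

Our duality step is a change-of-density argument in the tradition of Pietsch and Maurey (see Pisier, 2012), and our rounding adapts that of Krivine (1977). The sharpness proof uses the Gaussian lifting of Raghavendra & Steurer (2009) and the invariance principle of Mossel et al. (2010). For several initial states it uses the idea behind the $2/\pi$ theorem of Khot et al. (2007). In dictatorship tests, coordinate functions are deliberately good solutions. We need them to be poor individually and good in mean square, and we introduce sparse inputs for this purpose.

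## 3. Problem Setting

### 3.1 Markov Decision Processes

**Discounted MDPs.** Let $M=(\mathcal S,\mathcal A,P,\gamma)$ be a finite communicating MDP, with $S=|\mathcal S|$ and $H=1/(1-\gamma)$. Let $\Pi$ be a set of deterministic target policies, and let $X\subseteq\mathcal S$ be a set of $m$ initial states. A reward for $\pi$ is a vector $r\in[0,1]^S$. Its value is $V_r^\pi=G^\pi r$, where $G^\pi=(I-\gamma P^\pi)^{-1}$. The one-step value deviation is

$$\rho_r^\pi(s,s')=V_r^\pi(s')-(P^\pi V_r^\pi)(s).$$

In numerical constants such as $\pi^2/4$, the letter $\pi$ has its usual meaning.

**Sets of rewards.** Each policy has its own reward set, and we write $\mathcal R=(\mathcal R_\pi)_{\pi\in\Pi}$. The family $\mathcal R_{\rm free}$ has $\mathcal R_\pi=[0,1]^S$ for every $\pi$. We write $\mathbf r=(r_\pi)_\pi$ for a family of singletons.

**Allocations.** Let $\Omega$ be a nonempty convex set of strictly positive distributions on $\mathcal S\times\mathcal A$. Our default is the online model $\Omega=\Omega(M)$, which consists of the positive distributions satisfying

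$$\sum_a\omega(s,a)=\sum_{s',a'}P(s|s',a')\,\omega(s',a')\qquad\text{for all }s.$$

Dropping these equations gives the generative model. The upper bounds of Section 4 hold for every $\Omega$.

### 3.2 Characteristic Time and Price

An *alternative model* for $\mathcal R$ is an MDP $M'$ with $M\ll M'$ in which $V_r^\pi(x)$ changes by more than $2\epsilon$, for some $\pi\in\Pi$, $r\in\mathcal R_\pi$ and $x\in X$. Define

$$T_\epsilon(\omega;\mathcal R)^{-1}=\inf_{M'\text{ alternative}}\sum_{s,a}\omega(s,a)\,{\rm KL}_{M|M'}(s,a),\qquad T_\epsilon^\star(\mathcal R)=\inf_{\omega\in\Omega}T_\epsilon(\omega;\mathcal R).$$

Here ${\rm KL}_{M|M'}(s,a)={\rm KL}(P(\cdot|s,a),P'(\cdot|s,a))$, and $T_\epsilon=0$ if no alternative exists.

For $X=\mathcal S$, this is the characteristic time of Russo & Pacchiano (2025). It is their lower bound on $\liminf_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)$ for the stopping time $\tau$ of an $(\epsilon,\delta)$-PAC algorithm. Their change-of-measure argument does not depend on the choice of $X$.

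**Definition 3.1 (Price).** Suppose that some target policy, started in $X$, can reach a state where its transition is not deterministic. The price of reward-free evaluation is

$$\Lambda(M,\Pi,X)=\lim_{\epsilon\to0}\frac{T_\epsilon^\star(\mathcal R_{\rm free})}{\sup_{\mathbf r}T_\epsilon^\star(\mathbf r)}.$$

We write $\Lambda_m$ for its supremum over all such instances with $|X|=m$.

## 4. The Price of Reward-Free Evaluation

### 4.1 Expansion of the Characteristic Time

Define

$$\sigma_r^\pi(s)^2=\sum_{s'}P^\pi(s,s')\rho_r^\pi(s,s')^2,\qquad \phi_{\pi,x,s}(r)=\gamma\,G^\pi(x,s)\,\sigma_r^\pi(s).$$

Each $\phi_{\pi,x,s}$ is a *Euclidean seminorm*, that is, a map $r\mapsto\|Ar\|_2$. It vanishes on constant vectors. The local variance and the coverage coefficient of an allocation are

$$W(\omega;\mathcal R)=\sup_{\pi\in\Pi,\,r\in\mathcal R_\pi,\,x\in X}\ \sum_s\frac{\phi_{\pi,x,s}(r)^2}{\omega(s,\pi(s))},\qquad C(\omega)=\max_{\pi\in\Pi,\,x\in X,\,s}\frac{(1-\gamma)G^\pi(x,s)}{\omega(s,\pi(s))}.$$

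Let $W^\star(\mathcal R)$ and $C^\star$ be their infima over $\Omega$, and set $E_\epsilon=10H^2C^\star/\epsilon$. The following is proved in Appendix A.1.

> **Theorem 4.1.** For every finite MDP, communicating or not, every $\mathcal R$, every positive $\omega$ and every $\epsilon>0$,
> $$-\frac{10H^2C(\omega)}{\epsilon}\le T_\epsilon(\omega;\mathcal R)-\frac{W(\omega;\mathcal R)}{2\epsilon^2}\le\frac{5H^2C(\omega)}{\epsilon}.\tag{1}$$
> Consequently,
> $$\left|\sqrt{T_\epsilon^\star(\mathcal R)}-\sqrt{W^\star(\mathcal R)/(2\epsilon^2)}\right|\le\sqrt{E_\epsilon}.\tag{2}$$

The remainder depends on the MDP only through its horizon and coverage. In the generative model $C^\star\le m|\Pi|$, as one sees by averaging the target occupancies.

Every vector is a value function up to scaling and shifting, so the condition in Definition 3.1 is equivalent to $W^\star(\mathcal R_{\rm free})>0$. Since (2) is uniform in $\mathcal R$, the price exists and equals

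$$\Lambda=\frac{W^\star(\mathcal R_{\rm free})}{\sup_{\mathbf r}W^\star(\mathbf r)}.\tag{3}$$

### 4.2 Reduction to a Single Reward

Set $\kappa_1=K_G$, and $\kappa_m=\pi/(2\operatorname{arcsinh}(m^{-1/2}))$ for $m\ge2$. In Appendix A.2 we check that $\kappa_m^2\le\frac{\pi^2}{4}(m+\frac13)$ and prove the following.

> **Theorem 4.2.** Let $\kappa=\min\{\kappa_m,4H\}$. On every instance there are binary rewards $\mathbf r^\star$, one per policy, such that
> $$W^\star(\mathcal R_{\rm free})\le\kappa^2\,W^\star(\mathbf r^\star).\tag{4}$$
> The same rewards satisfy, for all $\epsilon>0$,
> $$\sqrt{T_\epsilon^\star(\mathcal R_{\rm free})}\le\kappa\sqrt{T_\epsilon^\star(\mathbf r^\star)}+(\kappa+1)\sqrt{E_\epsilon}.\tag{5}$$

Two comments delimit this result.

- The benchmark is the hardest reward. An easy reward may still gain a great deal from tailored exploration.
- The result does not pass to subsets of the cube. For the canonical basis, the analogous ratio can approach $(S-1)/5$ with one policy and one initial state (Remark A.7).

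### 4.3 Sharp Constants

> **Theorem 4.3.** In both the online and the generative model,
> $$\Lambda_1=K_G^2,\qquad\text{and}\qquad\frac{\pi^2}{4}\,m\le\Lambda_m\le\frac{\pi^2}{4}\Big(m+\frac13\Big)\quad\text{for every }m\ge1.$$
> The lower bounds hold with a single target policy.

The two bounds on $\Lambda_m$ differ by less than one. The numerical range for $\Lambda_1$ follows from $6\pi/11\le K_G\le\pi/(2\log(1+\sqrt2))$ (Saha et al., 2026; Krivine, 1977).

The equality $\Lambda_1=K_G^2$ requires more than the definition of $K_G$. Recall that $K_G$ is the least constant such that

$$\sum_j\Big\|\sum_ia_{ji}u_i\Big\|\le K_G\max_{z\in\{\pm1\}^n}\|az\|_1\tag{6}$$

for all real matrices $a$ and all unit vectors $u_i$ in a Hilbert space. In our problem the $u_i$ are the coordinates of a random binary reward, so they are sign-valued elements of $L_2$. This restriction could lower the constant. For independent uniform signs, the best constant is $\sqrt2$ (see Gupta et al., 2026, Proposition 2.25). We show that dependent signs recover all of $K_G$.

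> **Theorem 4.4.** The least constant $K$ such that
> $$\sum_j\big(\mathbb E(B\xi)_j^2\big)^{1/2}\le K\max_{z\in\{\pm1\}^n}\|Bz\|_1\tag{7}$$
> for all real matrices $B$ and all random vectors $\xi\in\{\pm1\}^n$ is $K_G$.

Theorem 4.4 is proved in Appendix A.3, and Theorem 4.3 in Appendix A.4.

**A consequence for summing operators.** Let $\pi_2$ denote the $2$-summing norm. Pietsch's theorem, applied to $B^\top:\ell_\infty\to\ell_1$, gives a probability vector $\mu$ with $\sum_j(Bz)_j^2/\mu_j\le\pi_2(B^\top)^2$ for all sign vectors $z$. By Cauchy–Schwarz, the left side of (7) is at most $\pi_2(B^\top)$. Hence the constant is optimal in the classical inequality $\pi_2(u)\le K_G\|u\|$ for real operators $u:\ell_\infty\to\ell_1$. We are not aware of an earlier proof of this fact.

### 4.4 Evaluation at All States

We now turn to the sup-norm criterion $X=\mathcal S$. The proof is in Appendix A.5.

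> **Theorem 4.5.** Fix $S\ge5$ and $\gamma\in(0,1)$. In the online model with $X=\mathcal S$,
> $$\tfrac1{160}\min\{S,H^2\}\le\sup_{M,\Pi}\Lambda(M,\Pi,\mathcal S)\le16\min\{S,H^2\}.$$

**Comparison with the relaxed characteristic time.** Russo & Pacchiano (2025) explore according to the upper bound

$$U_\epsilon(\omega;\mathcal R)=\sup_{\pi,\,r\in\mathcal R_\pi}\max_s\frac{\gamma^2\max_{s'}\rho_r^\pi(s,s')^2}{2\epsilon^2(1-\gamma)^2\,\omega(s,\pi(s))}.$$

The number $(P^\pi V_r^\pi)(s)$ lies between the extreme values of $V_r^\pi$. So at every state, $\max_{s'}|\rho_r^\pi(s,s')|$ lies between half the span of $V_r^\pi$ and the full span. If each $r_\pi$ maximizes this span, then $U_\epsilon(\omega;\mathcal R_{\rm free})\le4U_\epsilon(\omega;\mathbf r)$ for all $\omega$. The relaxation therefore never reports a price above $4$, although the true price is unbounded.

## 5. Certifying All Rewards from One Trajectory

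Theorem 4.1 can be inserted into the stopping rule of Russo & Pacchiano (2025). Let $N_t$ be the visit counts and $M_t$ the empirical MDP after $t$ transitions. Put

$$\overline T(\omega;M)=\frac{2W(\omega;\mathcal R_{\rm free})}{\epsilon^2}+\frac{10H^2C(\omega)}{\epsilon},$$

$$\beta_t=\log\frac1\delta+(S-1)\sum_{s,a}\log\Big(e\Big[1+\frac{N_t(s,a)}{S-1}\Big]\Big).$$

**Stopping rule.** Let $\tau$ be the first time at which all counts are positive and $t>\overline T(N_t/t;M_t)\,\beta_t$. At that time, return the values of $M_\tau$.

> **Proposition 5.1.** Under any sampling rule, the probability of stopping with an error above $\epsilon$, for some $\pi\in\Pi$, $x\in X$ and $r\in[0,1]^S$, is at most $\delta$. For every $\eta>0$, there is a stationary behavior policy under which, almost surely,
> $$\limsup_{\delta\to0}\sqrt{\frac{\tau}{\log(1/\delta)}}\le2\kappa\sqrt{T_\epsilon^\star(\mathbf r^\star)}+(2\kappa+1)\sqrt{E_\epsilon}+\eta.$$

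The proof is in Appendix A.6. For one initial state, the leading cost of certifying all rewards is thus within $4K_G^2$ of the lower bound for $\mathbf r^\star$. The factor $4$ comes from the $2\epsilon$ separation in the definition of $T_\epsilon$. The behavior policy depends on $M$, and we do not analyze how to learn it.

## 6. Conclusions

On every MDP, evaluating all rewards at one initial state is asymptotically at most $K_G^2$ times as hard as evaluating the hardest known reward, and this constant is exact. With more initial states the worst-case price grows at slope $\pi^2/4$, and it never exceeds $16H^2$.

These results concern the high-confidence regime described by the characteristic time. They do not address the dimension-dependent cost of a uniform guarantee at fixed $\delta$. We also leave open whether the additive term in (5) can be removed at the cost of constant factors in time and accuracy.

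## Appendix A. Theoretical Results

### A.1 Proof of Theorem 4.1

Fix $\pi$, $r$ and $x$, and drop them from the notation. Let $P_s\ll P'_s$ be the transition laws at $s$ under $\pi$ in two models, with values $V$ and $V'$. Set

$$d(s)=G(x,s),\qquad k_s={\rm KL}(P_s,P'_s),\qquad K=\sum_sd(s)k_s,\qquad \Delta_s=\sum_{s'}P'_s(s')\rho(s,s').$$

Note that $|\rho|\le H$ and $\sum_{s'}P_s(s')\rho(s,s')=0$.

> **Lemma A.1.** We have
> $$\Big|V'(x)-V(x)-\gamma\sum_sd(s)\Delta_s\Big|\le4HK\qquad\text{and}\qquad|\Delta_s|\le\sigma(s)\sqrt{2k_s}+Hk_s.$$

*Proof.* **First part.** Let $N$ be an independent time with $\Pr(N=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the path $(s_0=x,\dots,s_N)$ in the two models. For any function $g$, we have $\mathbb E\sum_{t<N}g(s_t)=\gamma\sum_sd(s)g(s)$. In particular, ${\rm KL}(\mathbb P,\mathbb P')=\gamma K$.

Put $F=r(s_N)-V(x)/H$. Then $\mathbb EF=0$ and $H\,\mathbb E'F=V'(x)-V(x)$. Moreover, $F$ takes values in an interval of length one containing $0$.

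On the support of $P_s$, let $\ell(s,s')=\sqrt{P'_s(s')/P_s(s')}-1$. Define

$$Z=\prod_{t<N}(1+\ell(s_t,s_{t+1})),\qquad A=\sum_{t<N}\ell(s_t,s_{t+1}).$$

We use the identity

$$q'-q=(\sqrt{q'}-\sqrt q)^2+2\sqrt q\,(\sqrt{q'}-\sqrt q)\tag{8}$$

and the bound $\sum(\sqrt{q'}-\sqrt q)^2\le{\rm KL}(q,q')$ for distributions. Applied to the path laws, they give

$$\big|\mathbb E'F-2\,\mathbb E[(Z-1)F]\big|\le K.$$

Next, write $Z-1-A=(Z-1-\log Z)-(A-\log Z)$. Both brackets are nonnegative. Each has mean at most $K/2$, because $\mathbb EZ\le1$, $\mathbb EA\le0$ and $\mathbb E\log Z=-\gamma K/2$. Given the range of $F$, it follows that

$$\big|2\,\mathbb E[(Z-1-A)F]\big|\le K.$$

Let $h_s=\sum_{s'}(\sqrt{P'_s(s')}-\sqrt{P_s(s')})^2\le k_s$. The mean of $\ell(s,\cdot)$ under $P_s$ is $-h_s/2$. Hence $A_0=A+\frac12\sum_{t<N}h_{s_t}$ has centered increments, and $|2\,\mathbb E[(A-A_0)F]|\le K$.

Given $N>t$ and $s_0,\dots,s_{t+1}$, the mean of $HF$ is $V(s_{t+1})-V(x)$. Therefore

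$$2H\,\mathbb E[A_0F]=\gamma\sum_sd(s)\cdot2\sum_{s'}P_s(s')\,\ell(s,s')\,\rho(s,s').$$

By (8), this differs from $\gamma\sum_sd(s)\Delta_s$ by at most $H\sum_sd(s)h_s\le HK$. Adding the four errors proves the first bound.

**Second part.** This is a standard transportation inequality (compare Talebi & Maillard, 2018). Take $0<|\lambda|<1/H$. Apply $\log y\le y-1$ to $y=(1-\lambda\rho)P'_s/P_s$ and average under $P_s$. This gives

$$\lambda\Delta_s\le k_s-\mathbb E_{P_s}\log(1-\lambda\rho)\le k_s+\frac{\lambda^2\sigma(s)^2}{2(1-|\lambda|H)},$$

where we used

$$-\log(1-y)\le y+\frac{y^2}{2(1-|y|)}\qquad(|y|<1).\tag{9}$$

With $\lambda=\pm1/(H+\theta)$ we obtain $|\Delta_s|\le(H+\theta)k_s+\sigma(s)^2/(2\theta)$. Now optimize over $\theta>0$. ∎

*Proof of Theorem 4.1.* Write $\omega_s=\omega(s,\pi(s))$, and set

$$w=\sum_s\frac{\phi_{\pi,x,s}(r)^2}{\omega_s},\qquad b=H^2C(\omega),\qquad I=\sum_s\omega_sk_s.$$

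Then $HK\le bI$.

**Upper bound.** Suppose that $|V'(x)-V(x)|>2\epsilon$. Lemma A.1 and Cauchy–Schwarz give $2\epsilon<\sqrt{2wI}+5bI$. Hence

$$\frac{2\epsilon}{I}<\sqrt{\frac{2w}{I}}+5b\le\frac\epsilon I+\frac w{2\epsilon}+5b.$$

Thus $1/I\le w/(2\epsilon^2)+5b/\epsilon$. The total information of the alternative is at least $I$, which gives the upper bound in (1).

**Lower bound.** We show that $T_\epsilon\ge w/(2\epsilon^2)-10b/\epsilon$ for each $(\pi,r,x)$. This is trivial unless $u=\epsilon b/w<1/20$. In that case put

$$\theta=\frac{2u}{1-9u},\qquad\lambda=\frac\theta b,\qquad P'_s(s')=P_s(s')\Big(1+\frac{\lambda\gamma d(s)}{\omega_s}\rho(s,s')\Big),$$

and leave the other actions unchanged. The relative perturbation is at most $\theta<1$, so $P'$ is a kernel with the same support as $P$. By (9), $I\le\lambda^2w/(2(1-\theta))$.

The linear term in Lemma A.1 equals $\lambda w=2\epsilon/(1-9u)$. Therefore

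$$V'(x)-V(x)\ge\lambda w-4bI\ge\frac{2\epsilon}{1-9u}\Big(1-\frac{4u}{1-11u}\Big)>2\epsilon.$$

So $P'$ is an alternative, and

$$T_\epsilon\ge\frac1I\ge\frac w{2\epsilon^2}(1-9u)(1-11u)\ge\frac w{2\epsilon^2}-\frac{10b}\epsilon.$$

**Optimizing the allocation.** Each of $T_\epsilon$, $W$ and $C$ satisfies $f(\omega)\le f(\omega')/\alpha$ whenever $\omega\ge\alpha\omega'$. For two such functions, evaluate $f+g$ at $\alpha\omega_1+(1-\alpha)\omega_2$ and optimize. This gives

$$\sqrt{\inf_\Omega(f+g)}\le\sqrt{\inf_\Omega f}+\sqrt{\inf_\Omega g}.\tag{10}$$

Applying (10) to both inequalities in (1) proves (2). ∎

### A.2 Proof of Theorem 4.2

We first remove the allocation from the problem.

> **Lemma A.2.** There are weights $w_{\pi,x,s}\ge0$ and random binary rewards $R_{\pi,x}$ such that
> $$\sum_{\pi,x,s}w_{\pi,x,s}\big(\mathbb E\,\phi_{\pi,x,s}(R_{\pi,x})^2\big)^{1/2}=\sqrt{W^\star(\mathcal R_{\rm free})},$$
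> while for every $\mathbf r$,
> $$\sum_{\pi,x,s}w_{\pi,x,s}\,\phi_{\pi,x,s}(r_\pi)\le\sqrt{W^\star(\mathbf r)}.$$

*Proof.* For $f\in\mathbb R^{\mathcal S\times\mathcal A}$, let

$$\|f\|_\Omega^2=\inf_{\omega\in\Omega}\sum_{s,a}\frac{f(s,a)^2}{\omega(s,a)}.$$

This is a partial infimum of a jointly convex function, so it is convex. It is also homogeneous of degree two and at least $\|f\|_1^2$. Hence $\|\cdot\|_\Omega$ is a norm, and it is invariant under sign changes of coordinates.

By convexity in $r$, the supremum defining $W(\omega;\mathcal R_{\rm free})$ can be restricted to the finite set $\Pi\times X\times\{0,1\}^S$. Apply the minimax theorem to the convex set $\Omega$ and the compact simplex over this finite set. It yields an optimal distribution, with marginal $\lambda_{\pi,x}$ and conditional rewards $R_{\pi,x}$. Thus $W^\star(\mathcal R_{\rm free})=\|F\|_\Omega^2$, where

$$F(s,a)^2=\sum_{\pi:\,\pi(s)=a}\sum_x\lambda_{\pi,x}\Phi_{\pi,x,s}^2,\qquad\Phi_{\pi,x,s}^2=\mathbb E\,\phi_{\pi,x,s}(R_{\pi,x})^2,$$

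and $F,\Phi\ge0$.

Choose $c$ with $\langle c,F\rangle=\|F\|_\Omega$ and $\langle c,f\rangle\le\|f\|_\Omega$ for all $f$. By sign invariance we may take $c\ge0$. Set

$$w_{\pi,x,s}=c(s,\pi(s))\,\lambda_{\pi,x}\,\Phi_{\pi,x,s}/F(s,\pi(s)),$$

with $0/0=0$. Then $\sum w\Phi=\langle c,F\rangle$, which is the first claim.

Define $F_{\mathbf r}$ like $F$, with $\phi_{\pi,x,s}(r_\pi)$ in place of $\Phi_{\pi,x,s}$. Cauchy–Schwarz at each pair $(s,a)$ gives

$$\sum_{\pi,x,s}w_{\pi,x,s}\,\phi_{\pi,x,s}(r_\pi)\le\langle c,F_{\mathbf r}\rangle\le\|F_{\mathbf r}\|_\Omega\le\sqrt{W^\star(\mathbf r)}.$$

The last step bounds a $\lambda$-average by a maximum. ∎

The next lemma replaces $m$ random sign vectors by one deterministic vector.

> **Lemma A.3.** Let $(\phi_{kj})$ be a finite family of Euclidean seminorms on $\mathbb R^n$, with $1\le k\le m$. For any random sign vectors $\xi_1,\dots,\xi_m$,
> $$\sum_{k,j}\big(\mathbb E\,\phi_{kj}(\xi_k)^2\big)^{1/2}\le\kappa_m\max_{z\in\{\pm1\}^n}\sum_{k,j}\phi_{kj}(z).$$
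> Moreover, $\kappa_m^2\le\frac{\pi^2}4(m+\frac13)$.

*Proof.* **Rank one.** Suppose first that $\phi_{kj}(z)=|\sum_ia_{kji}z_i|$. The coordinates $u_{ki}=\xi_k(i)$ are unit vectors in $L_2$. For suitable unit vectors $v_{kj}$, the left side equals $\sum_{k,j,i}a_{kji}\langle u_{ki},v_{kj}\rangle$. For $m=1$ the claim is (6).

For general $m$, let $c=\operatorname{arcsinh}(m^{-1/2})<1$. Following Krivine, associate to unit vectors $u,v$ the vectors

$$u'=\bigoplus_{l\ge0}\sqrt{\tfrac{c^{2l+1}}{(2l+1)!}}\;u^{\otimes(2l+1)},\qquad v'=\bigoplus_{l\ge0}(-1)^l\sqrt{\tfrac{c^{2l+1}}{(2l+1)!}}\;v^{\otimes(2l+1)}.$$

Both have squared norm $\sinh c=m^{-1/2}$, and $\langle u',v'\rangle=\sin(c\langle u,v\rangle)$. Place the vectors with different $k$ in orthogonal spaces. Then

$$\bar u_i=m^{-1/4}\bigoplus_ku'_{ki}\qquad\text{and}\qquad\bar v_{kj}=m^{1/4}v'_{kj}$$

are unit vectors with inner product $\sin(c\langle u_{ki},v_{kj}\rangle)$.

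Let $g$ be a standard Gaussian vector in their span. Put $z_i=\operatorname{sign}\langle g,\bar u_i\rangle$ and $\zeta_{kj}=\operatorname{sign}\langle g,\bar v_{kj}\rangle$. The arcsine identity gives

$$\mathbb E[z_i\zeta_{kj}]=\tfrac2\pi\arcsin\langle\bar u_i,\bar v_{kj}\rangle=\tfrac{2c}\pi\langle u_{ki},v_{kj}\rangle.$$

Multiplying by $a_{kji}$ and summing proves the inequality with constant $\pi/(2c)$.

**General rank.** Write $\phi_{kj}(z)=\|A_{kj}z\|_2$. Apply the rank-one case to the seminorms $\sqrt{\pi/2}\,N^{-1}|\langle g_l,A_{kj}z\rangle|$, where $g_1,\dots,g_N$ are independent standard Gaussian vectors, and let $N\to\infty$. The right side converges almost surely to the desired one.

On the left, the $(k,j)$ term converges to $\sqrt{\pi/2}\;\mathbb E(\sum_i\theta_i\,g_1(i)^2)^{1/2}$, where the $\theta_i$ are the eigenvalues of $\mathbb E[A_{kj}\xi_k\xi_k^\top A_{kj}^\top]$. By concavity of the square root, this is at least $(\sum_i\theta_i)^{1/2}=(\mathbb E\,\phi_{kj}(\xi_k)^2)^{1/2}$.

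**Size of the constant.** In the series $\sinh^2c=\sum_{l\ge1}2^{2l-1}c^{2l}/(2l)!$, consecutive coefficients have ratio at most $1/3$. Hence $1/m\le c^2/(1-c^2/3)$, that is, $c^{-2}\le m+\frac13$. This also covers $m=1$, where the rounding above gives $K_G\le\pi/(2c)$. ∎

*Proof of Theorem 4.2.* By Lemma A.2, it suffices for (4) to find, for each $\pi$, a binary reward $r$ with

$$\sum_{x,s}w_{\pi,x,s}\big(\mathbb E\,\phi_{\pi,x,s}(R_{\pi,x})^2\big)^{1/2}\le\kappa\sum_{x,s}w_{\pi,x,s}\,\phi_{\pi,x,s}(r).\tag{11}$$

Since the seminorms vanish on constants, $\phi((\mathbf 1+z)/2)=\phi(z)/2$. So Lemma A.3 gives (11) with constant $\kappa_m$.

For the constant $4H$, let $v$ be uniform on $\{\pm1\}^S$ and set

$$R=\tfrac12\mathbf 1+\tfrac14(I-\gamma P^\pi)v\in[0,1]^S.$$

Its value is $v/4$ plus a constant. Let $q_s$ be the probability that two independent draws from $P^\pi(s,\cdot)$ differ. The variance $Y_s$ of $v$ under $P^\pi(s,\cdot)$ satisfies $\mathbb EY_s=q_s$ and $Y_s\le2q_s$. Hence

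$$\mathbb E\,\sigma_R^\pi(s)=\tfrac14\,\mathbb E\sqrt{Y_s}\ge\tfrac14\sqrt{q_s/2}.$$

On the other hand, every $r\in[0,1]^S$ has $\sigma_r^\pi(s)\le H\sqrt{q_s/2}$. Thus some realization of $R$ satisfies (11) with constant $4H$. The right side of (11) is convex in $r$, so some binary reward does too.

This proves (4). Applying (2) on both sides gives (5). ∎

### A.3 Proof of Theorem 4.4

Consider linear maps $B_1,\dots,B_m:\mathbb R^n\to L_1(\mu)$, not all zero, where $\mu$ is a finite measure. Given random sign vectors $\xi_k$, define

$$\operatorname{gap}(B,\xi)=\frac{\sum_k\big\|(\mathbb E|B_k\xi_k|^2)^{1/2}\big\|_1^2}{\max_{z\in\{\pm1\}^n}\sum_k\|B_kz\|_1^2}.$$

Only finitely many integrals appear here. Replacing $\mu$ by an empirical measure therefore gives finite matrices with an arbitrarily close gap. We need to show that for $m=1$ the gap can approach $K_G^2$.

Call $y\in\mathbb R^N$ a *$p$-sparse Gaussian vector* if $y_l=p^{-1/2}\chi_lg_l$, where the $\chi_l$ are Bernoulli$(p)$, the $g_l$ are standard Gaussian, and all are independent. Its coordinates are symmetric, with variance $1$ and fourth moment $3/p$.

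> **Lemma A.4.** For every $\eta\in(0,1)$ there is a random $p\in(0,1)$, taking finitely many values, with the following property. Let $N$ be arbitrary and, given $p$, let $y\in\mathbb R^N$ be $p$-sparse Gaussian. There is a linear map $Q$ from functions on $\{\pm1\}^N$ to polynomials such that:
>
> 1. $Q$ sends the $l$-th coordinate function to $(1-\eta)y_l$;
> 2. $\mathbb E\,(|Qf(y)|-1)_+\le4\eta$ whenever $\|f\|_\infty\le1$.

Unlike the invariance principle, the second property makes no assumption on the influences of $f$.

The proof uses Bonami's lemma (O'Donnell, 2014, Corollary 9.6) in the following form. Consider independent symmetric variables with variance $1$ and fourth moments at most $b$, where $b\ge9$. Every multilinear polynomial $q$ of degree at most $D$ in these variables satisfies $\mathbb Eq^4\le b^D(\mathbb Eq^2)^2$.

*Proof.* Let $t=1-\eta$, and choose $D\ge1$ with $t^D\le\eta$. In terms of the Fourier coefficients of $f$, define

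$$Qf(y)=\sum_{|I|\le D}t^{|I|}\hat f(I)\prod_{l\in I}y_l,\qquad\iota_l=\sum_{I\ni l,\ |I|\le D}t^{2|I|}\hat f(I)^2.$$

Property 1 is immediate. Assume now that $\|f\|_\infty\le1$, so that $\sum_l\iota_l\le D$.

Let $p$ be uniform on $\{p_1,\dots,p_J\}$, where $p_1\le1/3$ and $p_{j+1}=p_j^{2D+2}$. We fix $J$ and $p_1$ at the end. Given $p$, call the coordinate $l$

- *high* if $\iota_l>p^{1/2}$;
- *middle* if $p^{D+1}<\iota_l\le p^{1/2}$;
- *low* if $\iota_l\le p^{D+1}$.

Obtain $Q'$ from $Qf$ by setting the high variables to zero, and $Q''$ by also setting the middle variables to zero. Given $p$, the multilinear monomials in $y$ are orthonormal.

**High coordinates.** There are at most $Dp^{-1/2}$ of them. They all vanish except on an event of probability at most $Dp^{1/2}$. Since $\|Qf-Q'\|_2\le1$, Cauchy–Schwarz gives

$$\mathbb E|Qf(y)-Q'(y)|\le(Dp_1^{1/2})^{1/2}.$$

**Middle coordinates.** Given $p$, we have $\|Q'-Q''\|_2^2\le\sum_{l\text{ middle}}\iota_l$. The intervals $(p_j^{D+1},p_j^{1/2}]$ are disjoint, so each coordinate is middle for at most one $j$. Averaging over $p$ gives

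$$\mathbb E|Q'(y)-Q''(y)|\le\sqrt{D/J}.$$

**Low coordinates.** Fix $p$, and let $\zeta$ be uniform on $\{\pm1\}^N$. Average $f$ over the high and middle coordinates, and apply the noise operator with parameter $t$. The result is bounded by $1$, and its part of degree at most $D$ is $Q''$. The remaining part has $L_2$ norm at most $t^D$. Hence $\mathbb E(|Q''(\zeta)|-1)_+\le\eta$.

Let $\psi$ be a mollification of $u\mapsto(|u|-1)_+$ that is uniformly within $\eta$ of it, and put $c_\eta=\|\psi^{(4)}\|_\infty$. Replace the low variables $\zeta_l$ by $y_l$ one at a time.

At step $l$, the polynomial changes from $Q_0+\zeta_lQ_1$ to $Q_0+y_lQ_1$. Here $Q_0$ and $Q_1$ depend only on the other variables, $\deg Q_1\le D-1$, and $\mathbb EQ_1^2\le\iota_l$. The first three moments of $\zeta_l$ and $y_l$ agree. By Taylor's theorem and Bonami's lemma, the mean of $\psi$ changes by at most

$$\frac{c_\eta}{24}\Big(1+\frac3p\Big)\mathbb EQ_1^4\le c_\eta(3/p)^D\,\iota_l^2.$$

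These errors sum to at most $c_\eta3^DDp$. Thus $\mathbb E(|Q''(y)|-1)_+\le3\eta+c_\eta3^DDp_1$.

**Conclusion.** Combining the three estimates,

$$\mathbb E(|Qf(y)|-1)_+\le3\eta+\sqrt{D/J}+(Dp_1^{1/2})^{1/2}+c_\eta3^DDp_1.$$

This is at most $4\eta$ for large $J$ and small $p_1$, both depending only on $\eta$. ∎

*Proof of Theorem 4.4.* Inequality (7) with $K=K_G$ is a special case of (6).

Conversely, fix $K<K_G$. Choose a matrix $a$ with $n_0$ columns and unit vectors $u_1,\dots,u_{n_0}\in\mathbb R^d$ such that

$$\max_{z\in\{\pm1\}^{n_0}}\|az\|_1=1\qquad\text{and}\qquad\sum_j\|v_j\|>K,\quad\text{where }v_j=\sum_ia_{ji}u_i.$$

Fix $\eta$, and draw $p$ as in Lemma A.4. Draw independent Bernoulli$(p)$ variables $\chi_l$ and standard Gaussian vectors $g_l\in\mathbb R^d$, for $l\le N$. For each $i$, the vector $y^{(i)}$ with coordinates $p^{-1/2}\chi_l\langle g_l,u_i\rangle$ is $p$-sparse Gaussian.

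Identify $\mathbb R^n$, for $n=2^N$, with the functions on $\{\pm1\}^N$. Define

$$(Bf)_j=\sum_ia_{ji}\,Qf(y^{(i)}).$$

We view $Bf$ as an element of $L_1$ with norm $\sum_j\mathbb E|(Bf)_j|$. For every sign-valued $f$, the normalization of $a$ and Lemma A.4 give

$$\|Bf\|_1\le\mathbb E\max_i|Qf(y^{(i)})|\le1+4n_0\eta.$$

Let $\xi$ be a uniformly chosen coordinate function, which is a random sign vector in $\mathbb R^n$. By property 1,

$$\big\|(\mathbb E_\xi|B\xi|^2)^{1/2}\big\|_1=(1-\eta)\sum_j\mathbb E\Big(\frac1N\sum_{l\le N}\frac{\chi_l}p\langle g_l,v_j\rangle^2\Big)^{1/2}.$$

The law of $p$ does not depend on $N$. By the law of large numbers and Fatou's lemma, the lower limit of this expression as $N\to\infty$ is at least $(1-\eta)\sum_j\|v_j\|$.

The best constant in (7) is therefore at least $(1-\eta)K/(1+4n_0\eta)$. Let $\eta\to0$, and then $K\to K_G$. ∎

### A.4 Proof of Theorem 4.3

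> **Lemma A.5.** For every $m$, the supremum of $\operatorname{gap}(B,\xi)$ is at least $\pi^2m/4$.

*Proof.* Fix $\theta\in(0,1)$, and let $y\in\mathbb R^N$ be $\theta^4$-sparse Gaussian. Let $\zeta$ be uniform on $\{\pm1\}^{m\times N}$. For a function $f$ on this cube, put

$$a_{kl}=\mathbb E[f(\zeta)\zeta_{kl}],\qquad B_kf=\sum_la_{kl}y_l.$$

Let $f$ be sign-valued, so that $\sum_{k,l}a_{kl}^2\le1$. Call $a_{kl}$ *small* if $|a_{kl}|\le\theta$. Let $b_k^2$ be the sum of squares of the small coefficients in row $k$, and let $b^2=\sum_kb_k^2$.

The other coefficients have absolute sum at most $1/\theta$, and $\mathbb E|y_l|\le\theta^2$. Given the Bernoulli variables, the sum over small coefficients is Gaussian. Jensen's inequality therefore gives

$$\|B_kf\|_1\le\sqrt{2/\pi}\,b_k+\theta.$$

The $L_1$ Berry–Esseen theorem (Goldstein, 2010) concerns sums of independent centered variables with total variance one. It bounds their Wasserstein distance to the standard Gaussian by the sum of the third absolute moments. For $b>0$ it yields

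$$b^2=\mathbb E\Big[f(\zeta)\sum_{\rm small}a_{kl}\zeta_{kl}\Big]\le\mathbb E\Big|\sum_{\rm small}a_{kl}\zeta_{kl}\Big|\le\sqrt{2/\pi}\,b+\theta.$$

Hence $b\le\sqrt{2/\pi}+\sqrt\theta$, and

$$\Big(\sum_k\|B_kf\|_1^2\Big)^{1/2}\le\frac2\pi+\sqrt\theta+\theta\sqrt m.$$

Let $\xi_k$ be the function $\zeta\mapsto\zeta_{kl}$, with $l$ uniform. Then $\|(\mathbb E|B_k\xi_k|^2)^{1/2}\|_1=\mathbb E(N^{-1}\sum_ly_l^2)^{1/2}$, whose lower limit as $N\to\infty$ is at least $1$. Letting $N\to\infty$ and then $\theta\to0$ proves the claim. ∎

> **Lemma A.6.** In both the online and the generative model, $\Lambda_m\ge\operatorname{gap}(B,\xi)$ for all matrices $B_1,\dots,B_m$ and all random sign vectors $\xi_k$. One target policy suffices.

*Proof.* **Construction.** Write $B_k=(b_{kji})_{j,i}$ and delete zero rows. Put $\nu_{kj}=\sum_i|b_{kji}|$. Rescale all matrices by a common factor so that $\sum_j\nu_{kj}\le1$ for every $k$. Let $L$ be large, and choose $\gamma$ so that $H=L^2$.

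There are four types of states, on which the target action behaves as follows.

- An *initial state* $x_k$ moves to $s_{kj}$ with probability $\nu_{kj}$. Any remaining probability goes to $1^+$.
- A *probe* $s_{kj}$ stays put with probability $1-1/L$. It moves to each of $s_{kj}^+$ and $s_{kj}^-$ with probability $1/(2L)$.
- A *branch* $s_{kj}^\pm$ moves to $i^{\pm\operatorname{sign}(b_{kji})}$ with probability $|b_{kji}|/\nu_{kj}$.
- The *terminals* $i^+$ and $i^-$, for $i\le n$, are absorbing.

For each state $s$ there is also an action ${\rm go}_s$, which moves to $s$ from anywhere. The MDP is thus communicating, and aperiodic under the uniform policy. We take $X=\{x_1,\dots,x_m\}$.

**The seminorms.** All $O(\cdot)$ terms below are uniform in $r$. Put $z_i=r(i^+)-r(i^-)\in[-1,1]$. Then

$$D_{kj}:=V(s_{kj}^+)-V(s_{kj}^-)=L^2(B_kz)_j/\nu_{kj}+O(1).$$

Let $e_{kj}=V(s_{kj})-\frac12\big(V(s_{kj}^+)+V(s_{kj}^-)\big)$. The Bellman equation reads

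$$\gamma e_{kj}/L=r(s_{kj})-(1-\gamma)V(s_{kj})\in[-1,1],$$

so $e_{kj}=O(L)$. Moreover,

$$\sigma(s_{kj})^2=\frac{D_{kj}^2}{4L}+\frac1L\Big(1-\frac1L\Big)e_{kj}^2,\qquad G(x_k,s_{kj})=\frac{\gamma\nu_{kj}}{1-\gamma+\gamma/L}=\nu_{kj}L\,(1+O(1/L)).$$

With the normalization $\tilde\phi_{k,s}=2L^{-5/2}\phi_{\pi,x_k,s}$, we obtain

$$\tilde\phi_{k,s_{kj}}(r)=|(B_kz)_j|+O(1/L),\qquad\tilde\phi_{k,s}(r)=O(L^{-1/2})\ \text{ at all other states.}\tag{12}$$

For the second estimate, note that the other probes are unreachable from $x_k$ and that terminals have $\sigma=0$. Initial states and branches have $G\le1$ and $\sigma\le L^2$.

**All rewards.** Fix any positive allocation $\omega$. Let $\omega_{kj}$ be its mass on the target action at $s_{kj}$, and let $\omega_k=\sum_j\omega_{kj}$. Let $R_k$ be a random reward whose vector $z$ equals $\xi_k$. Averaging over $R_k$ and applying Cauchy–Schwarz,

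$$4L^{-5}W(\omega;\mathcal R_{\rm free})\ge\sum_j\frac{\mathbb E\,\tilde\phi_{k,s_{kj}}(R_k)^2}{\omega_{kj}}\ge\frac1{\omega_k}\Big(\sum_j\big(\mathbb E\,\tilde\phi_{k,s_{kj}}(R_k)^2\big)^{1/2}\Big)^2.$$

Multiply by $\omega_k$ and sum over $k$, using $\sum_k\omega_k\le1$. By (12), as $L\to\infty$,

$$4L^{-5}W^\star(\mathcal R_{\rm free})\ge\sum_k\big\|(\mathbb E|B_k\xi_k|^2)^{1/2}\big\|_1^2-o(1).\tag{13}$$

**One reward.** Fix $r$, and put $Y=\sum_k\|B_kz\|_1^2$. Define a distribution on probes by

$$\alpha_0(s_{kj})=\|B_kz\|_1\,|(B_kz)_j|/Y,$$

choosing it arbitrarily if $Y=0$. For $\eta\in(0,1)$, let $\alpha(s)=(1-\eta)\alpha_0(s)+\eta/S$.

Put mass $\alpha(s)$ on the target action at each $s$. For $s'\ne s$, put mass $\alpha(s)P^\pi(s,s')$ on the pair $(s',{\rm go}_s)$. Every flow is then matched by its reverse, so the balance equations hold. The total mass is at most $1+1/L+\eta$.

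After normalization, this allocation lies in the closure of $\Omega(M)$ and is positive on every target action. It therefore bounds $W^\star(r)$ in both models. By (12),

$$4L^{-5}W^\star(r)\le(1+1/L+\eta)\Big(\frac Y{1-\eta}+O\Big(\frac1{\eta L}\Big)\Big).\tag{14}$$

By convexity, $Y$ is at most the denominator of the gap. Insert (13) and (14) into (3), let $L\to\infty$, and then let $\eta\to0$. ∎

*Proof of Theorem 4.3.* The upper bounds follow from (3), (4) and Lemma A.3. For the lower bounds, combine Lemma A.6 with Theorem 4.4 and with Lemma A.5. ∎

**Remark A.7 (Canonical rewards).** Use the construction above with $m=1$ and $B_1=I_n/n$, so that $S=5n+1$. Canonical rewards give $z\in\{0,\pm e_1,\dots,\pm e_n\}$, hence $Y\le n^{-2}$ in (14). The argument for (13), with $z$ uniform on $e_1,\dots,e_n$, gives the lower bound $1/n-o(1)$ for the canonical basis. The ratio for this reward set is therefore at least $n-o(1)$.

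### A.5 Proof of Theorem 4.5

*Proof.* The upper bound is (4) with $m=S$. For the lower bound, let $n$ be the largest power of two with $5n\le S$, so that $n>S/10$. Let $h_1,\dots,h_n$ be the rows of a Hadamard matrix.

**Construction.** For $k,i\le n$, take probes $s_k$, branches $s_k^\pm$ and terminals $i^\pm$. Under the target action, $s_k$ moves to each of $s_k^\pm$ with probability $1/2$. The branch $s_k^\pm$ moves to $i^{\pm h_k(i)}$, with $i$ uniform. The terminals and the $S-5n$ remaining states are absorbing.

There are $n$ further actions. From any state, the action $a_k$ leads to $s_k$ with probability $q\in(0,1)$, and otherwise to a uniformly chosen state that is not a probe. This MDP is communicating, and aperiodic under the uniform policy.

**All rewards.** Every stationary allocation gives the probes total mass at most $q$, so some $s_k$ has mass at most $q/n$. Give reward $1$ to $s_k^+$ and its successors under the target action, and reward $0$ elsewhere. Then $\sigma(s_k)=H/2$. Evaluating at $x=s_k$ shows that

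$$W^\star(\mathcal R_{\rm free})\ge\frac{\gamma^2H^2n}{4q}.$$

**One reward.** Fix $r$, and let $z_i=r(i^+)-r(i^-)$. Since $|V(s_k^+)-V(s_k^-)|\le1+H|\langle h_k,z\rangle|/n$, we have

$$\sigma(s_k)^2\le\theta_k:=\frac12\Big(1+\frac{H^2\langle h_k,z\rangle^2}{n^2}\Big).$$

By orthogonality, $\bar\theta:=\sum_k\theta_k\le(n+H^2)/2$.

In every state, play the target action with probability $1/2$ and $a_k$ with probability $\theta_k/(2\bar\theta)$. The resulting stationary allocation belongs to $\Omega(M)$. It gives the target action mass $q\theta_k/(4\bar\theta)$ at $s_k$, and at least $(1-q)/(4S)$ at every state that is not a probe.

From any initial state, the target policy spends at most one step at probes and at most one step at branches. All other states have $\sigma=0$. Therefore

$$W^\star(r)\le\frac{2\gamma^2(n+H^2)}q+\frac{4SH^2}{1-q}.$$

As $q\to0$, the lower limit of the price is thus at least

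$$\frac{nH^2}{8(n+H^2)}\ge\frac{\min\{n,H^2\}}{16}\ge\frac{\min\{S,H^2\}}{160}.\qquad∎$$

### A.6 Proof of Proposition 5.1

*Proof.* We use the following deviation inequality (Jonsson et al., 2020; Al Marjani et al., 2021). Under any sampling rule,

$$\Pr\Big(\exists t:\ \sum_{s,a}N_t(s,a)\,{\rm KL}_{M_t|M}(s,a)>\beta_t\Big)\le\delta.$$

Suppose that the rule stops at time $t$ with an error above $\epsilon$. Since $M_t\ll M$, the true model is an alternative to $M_t$ at accuracy $\epsilon/2$. Applying (1) to $M_t$ gives

$$\sum_{s,a}N_t(s,a)\,{\rm KL}_{M_t|M}(s,a)\ge\frac t{\overline T(N_t/t;M_t)}>\beta_t.$$

This proves the first claim.

For $\omega\in\Omega(M)$, play $a$ in state $s$ with probability $\omega(s,a)/\sum_b\omega(s,b)$. The resulting chain is irreducible, so $N_t/t\to\omega$ and $M_t\to M$ almost surely. The function $\overline T$ is continuous, because its suprema reduce to finite maxima. Also, $\beta_t=\log(1/\delta)+O(\log t)$. Hence, almost surely,

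$$\limsup_{\delta\to0}\frac\tau{\log(1/\delta)}\le\overline T(\omega;M).$$

Finally, (10), (4) and (2) give

$$\inf_{\omega\in\Omega(M)}\sqrt{\overline T(\omega;M)}\le2\sqrt{\frac{W^\star(\mathcal R_{\rm free})}{2\epsilon^2}}+\sqrt{E_\epsilon}\le2\kappa\sqrt{T_\epsilon^\star(\mathbf r^\star)}+(2\kappa+1)\sqrt{E_\epsilon}.$$

Choosing $\omega$ within $\eta$ of this infimum proves the second claim. ∎
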